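\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}

\title{Differential Privacy of the $\mathbb{F}_p$ Sketch\\ by Averaging the Cauchy Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Pinelis and Song that the unmodified $\mathbb{F}_p$ sketch is differentially private for $p\in(0,1]$.
Each coordinate of the sketch is distributed as a Cauchy variable times a random factor that does not depend on the data, so the theorem is an average of its one-line case $p=1$.
We obtain the same privacy parameter and the same two-sided bound on the density ratio.
We also replace their sensitivity estimate by the exact value.
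\end{abstract}

\section{Introduction}

Frequency moments are basic summaries of a data stream, and their fractional versions are used, for example, to estimate entropy.
The standard way to track them in small space is Indyk's $\mathbb{F}_p$ sketch~\cite{indyk}, a random projection with $p$-stable entries.
When the stream holds personal data, it is natural to ask whether the randomness of this projection already hides each record.

Wang, Pinelis and Song~\cite{wps} showed that it does.
Their main result \cite[Theorem~3]{wps} states that for $p\in(0,1]$ a sketch with one coordinate is $\frac1p\ln\rho_p$-differentially private, where $\rho_p$ is the largest factor by which one record can change the $p$-th moment.
The present work gives a simpler proof of this theorem.

\paragraph{Problem Formulation.}
Write $[n]=\{1,\dots,n\}$, and fix $p\in(0,1]$ and integers $n\ge1$, $m\ge2$, $M\ge1$.
A stream $\St$ is a sequence of $n$ pairs $(k_i,v_i)\in[m]\times[M]$.
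The frequency of the key $k$ is $f_k=\sum_{i:k_i=k}v_i$, and the $p$-th frequency moment is
\[
F_p(\St)=\sum_{k=1}^m f_k^p>0 .
\]
Two streams of length $n$ are \emph{neighbors} if one is obtained from the other by replacing a single pair.

\begin{definition}[$\epsilon$-Differential Privacy~\cite{dmns}]
A randomized map $\mathcal{M}$ on streams is $\epsilon$-DP if
$\mathbb{P}[\mathcal{M}(\St)\in A]\le e^\epsilon\,\mathbb{P}[\mathcal{M}(\St')\in A]$
for all neighbors $\St,\St'$ and all measurable sets $A$.
\end{definition}

\paragraph{Proof Intuition.}
A coordinate of the sketch is distributed as $F_p(\St)^{1/p}X$, where $X$ is a standard symmetric $p$-stable variable.
The density of $X$ has no elementary formula in general, so we ask two questions that avoid estimating it.
\begin{itemize}
\item[Q1.] \emph{Which explicit distribution hides a change of scale?}
\item[Q2.] \emph{Does $X$ have an independent factor with that distribution?}
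\end{itemize}
The Cauchy distribution answers Q1: changing its scale by a factor $R$ changes its density by at most a factor $R$.
The answer to Q2 is yes, because $X$ has the law of $CW$ with $C$ Cauchy and $W>0$ independent of $C$.
Hence the sketch can be simulated by releasing $F_p(\St)^{1/p}C$ and then multiplying by $W$.
The first step is $\frac1p\ln\rho_p$-DP, and the second does not look at the data.
We need only the existence of $W$, which comes from the signs in the binomial series.

\section{Related Work}

The closest work is~\cite{wps}, where the ratio of two stable densities is bounded by a separate argument in each direction.
One direction relies on the unimodality of stable laws.
For the other, the authors differentiate in the scale parameter and reduce to the positive definiteness of $(1+|t|^p)e^{-|t|^p}$.
They exhibit this function as a mixture of $2p$-stable characteristic functions, and verify the mixing density by evaluating a definite integral through a differential equation.
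We also use a mixture, but we take its components to be $1$-stable, so that their densities are explicit.
Both directions then follow from one inequality.
We need no unimodality, no differentiation, no $2p$-stable laws and no formula for the mixing density.

A second route runs through the probability literature, where Kanter~\cite{kanter} studied stable densities under a change of scale.
Simon~\cite[Proposition~3]{simon16} characterized the stable densities with a monotone likelihood ratio on $(0,\infty)$, and the symmetric ones with $p\le1$ are among them.
Together with the tail asymptotics of stable densities, this also gives the bounds of~\cite{wps}.
It rests on a factorization of Zolotarev and on total positivity of one-sided stable kernels~\cite{simon11,simon16}.
We use none of these results.

Our ingredients are classical, and our contribution is the reduction that combines them.
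The case $p=1$ is Theorem~2 of~\cite{wps}, where it is credited to Mir et al.~\cite{mir}.
The behavior of Cauchy noise under dilation was used earlier for smooth sensitivity~\cite{nrs}.
The factorization $X\overset{d}{=}CW$ is an instance of Bochner's subordination; see \cite[VI.2 and XIII.7]{feller}.
The variable $W$ is one-sided stable, and we recall its known construction from the Sibuya distribution; see~\cite{sibuya,devroye}.
The symmetry step in Section~\ref{sec:ratio} is borrowed from the reverse-martingale proof of the law of large numbers.

Privacy without added noise is also known for the Johnson--Lindenstrauss transform~\cite{bbds} and the Flajolet--Martin sketch~\cite{choi,sst}.
Later algorithms for private frequency moments, such as~\cite{tetek,epasto,cgms}, add noise to a sketch and so address a different question.

\section{Differentially Private Frequency Moments Estimation}

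We begin by recalling the sketch and computing the sensitivity of $F_p$.
The whole proof of the main theorem is in Sections~\ref{sec:f1} and~\ref{sec:fp}, which treat $p=1$ and then general $p$.
It uses the definition of the sensitivity but not its value.
Section~\ref{sec:ratio} recovers a sharper intermediate inequality of~\cite{wps}.

\subsection{Revisiting $\mathbb{F}_p$ Sketch}

\begin{definition}[Symmetric $p$-stable distribution]
For $\zeta>0$, let $\D_{p,\zeta}$ be the distribution with characteristic function $e^{-\zeta|t|^p}$.
Its density is
\begin{equation}\label{eq:inv}
\D_{p,\zeta}(x)=\frac1{2\pi}\int_{\mathbb{R}}\cos(xt)\,e^{-\zeta|t|^p}\,dt .
\end{equation}
\end{definition}

The $\mathbb{F}_p$ sketch of size $r$ draws an $r\times m$ matrix $\mathbf{P}$ with independent $\D_{p,1}$ entries and starts from $\mathbf{a}=\mathbf{0}\in\mathbb{R}^r$.
On reading $(k_i,v_i)$ it adds $v_i$ times column $k_i$ of $\mathbf{P}$ to $\mathbf{a}$.
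At the end it reports an estimate computed from $\mathbf{a}$ alone.
As in~\cite{wps}, the matrix is internal randomness and is not released.

The final coordinates $a_j=\sum_k f_kP_{jk}$ are independent, and each has characteristic function $\prod_k e^{-f_k^p|t|^p}=e^{-F_p(\St)|t|^p}$.
Therefore
\begin{equation}\label{eq:law}
\mathbf{a}\ \text{ has density }\ \prod_{j=1}^r\D_{p,F_p(\St)}(x_j).
\end{equation}

\subsection{Exact Pure Multiplicative Sensitivity}

\begin{definition}[Pure multiplicative sensitivity~\cite{wps}]
Let $\rho_p$ be the maximum of $F_p(\St)/F_p(\St')$ over all ordered pairs of neighbors.
\end{definition}

\begin{theorem}[Sensitivity of $F_p$]\label{thm:sens}
For $p\in(0,1]$,
\[
\rho_p=\frac{(n-1)^p+M^p}{n^p}.
\]
\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:sens}]
Let $u_1,\dots,u_m\ge0$ be the frequencies of the $n-1$ pairs shared by two neighbors, and put $g=(\sum_k u_k^p)^{1/p}$.
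Then $g\ge u_k$ for each $k$, and $g\ge\sum_k u_k\ge n-1$ by subadditivity of $u\mapsto u^p$.
A further pair $(k,v)$ raises the moment $g^p$ by $(u_k+v)^p-u_k^p$.
This increment increases with $v$ and, by concavity, is nonincreasing in $u_k$.
So it lies between $(g+1)^p-g^p$ and $M^p$, and
\[
\frac{F_p(\St)}{F_p(\St')}\le h(g):=\frac{g^p+M^p}{(g+1)^p}.
\]
If $n=1$ then $g=0=n-1$.
If $n\ge2$ then $h(g)\le h(n-1)$, because $h'(y)=p\,(y^{p-1}-M^p)/(y+1)^{p+1}\le0$ for $y\ge1$.
The value $h(n-1)$ is attained when $\St'$ consists of $n$ copies of $(1,1)$ and $\St$ replaces one of them by $(2,M)$.
\end{proof}

Since $(n-1)^p+M^p\le2^{1-p}(n-1+M)^p$ and $(m-1)^{(p-1)/p}\le1$, Theorem~\ref{thm:sens} implies the estimate of \cite[Theorem~1]{wps},
\begin{equation}\label{eq:old}
\rho_p\le 2^{2-2p}\left(\frac{n-1+M}{n-1+(m-1)^{(p-1)/p}}\right)^{p}.
\end{equation}

\subsection{Differentially Private $\mathbb{F}_1$ Sketch}\label{sec:f1}

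The distribution $\D_{1,\alpha}$ is Cauchy with scale $\alpha$.
We state the known case $p=1$ in a form that can be averaged.

\begin{theorem}[The Cauchy case]\label{thm:f1}
If $\alpha,\beta>0$ and $R\ge1$ satisfy $1/R\le\alpha/\beta\le R$, then $\D_{1,\alpha}(x)\le R\,\D_{1,\beta}(x)$ for every $x\in\mathbb{R}$.
\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:f1}]
Since $\beta\le R\alpha$ and $1/\beta\le R/\alpha$,
\[
\D_{1,\alpha}(x)=\frac1{\pi(\alpha+x^2/\alpha)}\le\frac R{\pi(\beta+x^2/\beta)}=R\,\D_{1,\beta}(x).\qedhere
\]
\end{proof}

\subsection{Differentially Private $\mathbb{F}_p$ Sketch, $p\in(0,1]$}\label{sec:fp}

We first construct the factor $W$.
The lemma is a textbook fact \cite[XIII.6]{feller}, but we prove it so that no theory of stable laws is assumed.
We use the continuity theorem for Laplace transforms \cite[XIII.1, Theorem~2]{feller}: if $W_N\ge0$ are random variables, $\E e^{-uW_N}\to L(u)$ for all $u>0$, and $L(0+)=1$, then $L(u)=\E e^{-uW}$ for some random variable $W$ with values in $[0,\infty)$.

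\begin{lemma}\label{lem:W}
For $p\in(0,1]$ there is a random variable $W>0$ with $\E e^{-uW}=e^{-u^p}$ for all $u\ge0$.
\end{lemma}

\begin{proof}[Proof for Lemma~\ref{lem:W}]
Because $0<p\le1$, the binomial series
\[
1-(1-z)^p=pz+\frac{p(1-p)}{2!}z^2+\frac{p(1-p)(2-p)}{3!}z^3+\cdots
\]
has nonnegative coefficients, and letting $z\uparrow1$ shows that they sum to $1$.
So it equals $\E z^K$ for a random positive integer $K$.
Put $W_N=N^{-1/p}(K_1+\dots+K_N)$, where the $K_i$ are independent copies of $K$.
As $N\to\infty$,
\[
\E e^{-uW_N}=\Bigl(1-\bigl(1-e^{-uN^{-1/p}}\bigr)^p\Bigr)^N=\Bigl(1-\frac{u^p+o(1)}N\Bigr)^N\longrightarrow e^{-u^p}.
\]
The continuity theorem gives $W$, and $\mathbb{P}[W=0]=\lim_{u\to\infty}e^{-u^p}=0$.
\end{proof}

The case $r=1$ of the next statement is the main theorem of~\cite{wps}.

\begin{theorem}[$\epsilon$-DP for $\mathbb{F}_p$ sketch]\label{thm:fp}
For $p\in(0,1]$ and $r\ge1$, the sketch $\mathbf{a}$ is $\frac rp\ln\rho_p$-DP, and so is any estimate computed from it.
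\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:fp}]
Lemma~\ref{lem:W} gives $e^{-\zeta|t|^p}=\E\exp(-\zeta^{1/p}W|t|)$.
Substitute this into~\eqref{eq:inv}.
Since $e^{-\zeta|t|^p}$ is integrable, Fubini's theorem yields
\begin{equation}\label{eq:mix}
\D_{p,\zeta}(x)=\E\,\D_{1,\,\zeta^{1/p}W}(x)\qquad\text{for every }x\in\mathbb{R}.
\end{equation}
Suppose that $\rho\ge1$ and $1/\rho\le\zeta/\zeta'\le\rho$.
Whatever the value of $W$, the scales $\zeta^{1/p}W$ and $(\zeta')^{1/p}W$ are within a factor $\rho^{1/p}$ of each other.
Applying Theorem~\ref{thm:f1} inside the expectation gives
\begin{equation}\label{eq:ratio}
\D_{p,\zeta}(x)\le\rho^{1/p}\,\D_{p,\zeta'}(x).
\end{equation}
For neighbors $\St,\St'$, take $\zeta=F_p(\St)$, $\zeta'=F_p(\St')$ and $\rho=\rho_p$.
By~\eqref{eq:law}, the density of $\mathbf{a}$ under $\St$ is everywhere at most $\rho_p^{r/p}$ times its density under $\St'$.
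Integrating against the conditional probability, given $\mathbf{a}$, that the output lies in $A$ proves the theorem.
\end{proof}

The parameter is the best possible for the release of $\mathbf{a}$.
Indeed, \eqref{eq:inv} shows that $\D_{p,\zeta}$ is continuous and that $\D_{p,\zeta}(0)=\zeta^{-1/p}\D_{p,1}(0)>0$.
For neighbors attaining $\rho_p$, the probabilities of a small cube around the origin thus differ by a factor tending to $\rho_p^{r/p}$.

Combining Theorems~\ref{thm:sens} and~\ref{thm:fp}, this optimal parameter is
\[
\epsilon=\frac rp\,\ln\frac{(n-1)^p+M^p}{n^p}\le\frac rp\Bigl(\frac Mn\Bigr)^p .
\]
It tends to $0$ as $n\to\infty$, whereas the parameter obtained from~\eqref{eq:old} is always at least $\frac rp(2-2p)\ln2$.

\subsection{The Two-sided Density Ratio}\label{sec:ratio}

The proof in~\cite{wps} bounds the density ratio from below by $\rho^{-1}$, although the privacy theorem needs only $\rho^{-1/p}$.
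The Cauchy mixture gives this stronger bound as well.

\begin{theorem}[Density ratio]\label{thm:ratio}
For $p\in(0,1]$, $\zeta>0$, $\rho\ge1$ and $x\in\mathbb{R}$,
\[
\rho^{-1}\le\frac{\D_{p,\zeta}(x)}{\D_{p,\rho\zeta}(x)}\le\rho^{1/p}.
\]
\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:ratio}]
The densities are positive by~\eqref{eq:mix}, and the upper bound is~\eqref{eq:ratio}.
For the lower bound, fix $\tau>0$, let $T_1,T_2,\dots$ be independent copies of $\tau^{1/p}W$, and put $Z_j=T_1+\dots+T_j$.
Then $\E e^{-uZ_j}=e^{-j\tau u^p}$, so $Z_j$ has the law of $(j\tau)^{1/p}W$.
By~\eqref{eq:mix} and the symmetry among $T_1,\dots,T_j$,
\[
\frac{\D_{p,j\tau}(x)}{j}=\frac1\pi\,\E\,\frac{Z_j/j}{Z_j^2+x^2}=\frac1\pi\,\E\,\frac{T_1}{Z_j^2+x^2}.
\]
The right side decreases with $j$, because $Z_j$ increases.
Hence $\D_{p,\ell\tau}(x)\le\frac\ell j\,\D_{p,j\tau}(x)$ for integers $\ell\ge j\ge1$.
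Taking $\tau=\zeta/j$ proves the claim for rational $\rho=\ell/j$.
The general case follows because \eqref{eq:inv} is continuous in $\zeta$, by dominated convergence.
\end{proof}

\section{Conclusion \& Future Work}

For $p\in(0,1]$, the $\mathbb{F}_p$ sketch is private because it can be simulated from a Cauchy release without further access to the data.
This proves the main theorem of~\cite{wps} with its optimal parameter.
We have not revisited the sub-sampling and utility statements of that paper.

The reduction cannot reach $p\in(1,2)$.
In that range $\D_{p,1}$ has a finite first absolute moment, while $\E|CW|=\infty$ for every $W>0$ independent of $C$.
It would be interesting to find another explicit factor that gives the optimal privacy parameter there.

\end{document}
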